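\documentclass[final,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sR}{\mathsf R}
\newcommand{\sG}{\mathsf G}
\newcommand{\sE}{\mathsf E}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Semidefinite programming bounds for general entanglement-assisted qubit codes and the optimal distance with one ebit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai, Tseng, and Yu derived a semidefinite program for entanglement-assisted (EA) codeword stabilized codes. We extend its matrix inequalities to arbitrary $((n,M,d;c))$ EA qubit codes. For $M=2^c$ and $2d\ge n+3$, we prove that every such code is a teleportation scheme, and we use this structure to add a three-point MacWilliams identity to the program. It follows that every code with $M=2^c\ge2$ and $n\ge5$ has $d\le 2n/3$. In particular, for $n\ge5$ the largest distance of a code with one ebit and $M\ge2$, additive or not, is exactly $\lfloor 2n/3\rfloor$. The linear program given by the split MacWilliams identities and shadow inequalities cannot prove this: with one ebit and $M=2$, it is feasible at $d=5n/7$ for all sufficiently large multiples $n$ of $7$.
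\end{abstract}

\section{Introduction}

A quantum code stores a state in a larger system so that errors on a few qubits can be corrected. In an entanglement-assisted (EA) code, the sender and the receiver also share $c$ maximally entangled pairs, or ebits, and the receiver's halves are noiseless~\cite{BDH06}. We write $((n,M,d;c))$ for such a code if it sends $n$ qubits, has dimension $M$, and has distance at least $d$. Entanglement permits distances well above $n/2$, which the no-cloning theorem forbids when $c=0$. A basic problem is to decide which parameters can occur.

Upper bounds usually come from linear programming (LP). The method of Delsarte~\cite{Del73} applies to quantum codes through the Shor--Laflamme enumerators~\cite{SL97} and Rains's shadow enumerator~\cite{R99}. Lai and Ashikhmin~\cite{LA18} extended it to arbitrary EA codes and left open the problem of finding a good general bound for $d>(n+2)/2$. Grassl~\cite{Gra21} obtained codes in this range by teleporting the message and protecting the measurement outcome with a classical code. With one ebit, this reaches $d=\lfloor2n/3\rfloor$. The entropic bounds of Grassl, Huber, and Winter~\cite{GHW22} hold for all codes, but for $M=2$ and $c=1$ they allow $d=n-1$. Baek, Won, and Kim~\cite{BWK26} recently proved $3d\le2n+c+1$ for qubit EA stabilizer codes with $M=2$, and asked whether nonadditive codes can go beyond their bounds.

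Semidefinite programming (SDP) refines LP by considering triples of words~\cite{Sch05,GST06}. Lai, Tseng, and Yu~\cite{LTY} applied it to EA codeword stabilized (CWS) codes. Their variables count triples in two sets of Pauli operators, so the CWS structure is needed to define them. Angl\`es Munn\'e, Nemec, and Huber~\cite{MNH24} gave a complete SDP hierarchy and a three-point relaxation for general codes without entanglement assistance; see also~\cite{MH26}. Neither program covers EA codes outside the CWS class, such as those in~\cite{DN26}.

In this paper we strengthen the main theorem of~\cite{LTY} in two ways. First, we replace sets of Pauli operators by projectors. This extends all eight of its matrix inequalities to arbitrary EA codes, and gives a second family of constraints in which $M^2$ takes the place of $M$. We do not extend the entrywise inequalities on triples.

Second, we add constraints that make the program exact for $c=1$ and $2d\ge n+3$. We show that a code with $M=2^c$ and $2d\ge n+3$ must be a teleportation scheme. Such a code supplies $M^2$ pure states of the sender's qubits at mutual distance at least $d$, and any three of them satisfy a three-point MacWilliams identity. This yields
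\[
d\le 2n/3\qquad\text{whenever } M=2^c\ge2 \text{ and } n\ge5 .
\]
Hence Grassl's one-ebit codes have optimal distance among all codes of length $n\ge5$. This answers the question of~\cite{BWK26} in the negative for qubit codes with $M=2$ and $c=1$. We also construct solutions of the linear program with $M=2$, $c=1$, and $d=5n/7$ for large $n$ divisible by $7$, so the gain over LP grows linearly with the length.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:structure} proves the structure theorem, and Section~\ref{sec:SDP} derives the three-point constraints. Section~\ref{sec:app} states the program, deduces the distance bound, and compares it with LP. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Pauli operators and the Terwilliger algebra}

Let $\cE^n=\{I,\sigma_x,\sigma_y,\sigma_z\}^{\otimes n}$, which is a group when phases are ignored. The weight $\wt(\alpha)$ is the number of nonidentity factors of $\alpha$. Let $\cG$ be the group generated by the permutations of the coordinates and the permutations of $\{\sigma_x,\sigma_y,\sigma_z\}$ in each coordinate. It acts on $\cE^n$ by automorphisms that preserve weights and commutation relations.

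The matrix $M_{i,j}^{t,p}$ is indexed by $\cE^n$. Its $(\beta,\gamma)$ entry is $1$ if $\wt(\beta)=i$, $\wt(\gamma)=j$, the two supports share $t$ positions, and $\beta$ and $\gamma$ agree in exactly $p$ of these. All other entries are $0$. These matrices span the algebra $\mathcal A_{n,4}$ of $\cG$-invariant matrices, which has dimension $\binom{n+4}{4}$. Gijswijt, Schrijver, and Tanaka~\cite{GST06} block diagonalized this algebra explicitly into $O(n^2)$ blocks of order at most $n+1$.

\subsection{Entanglement-assisted quantum codes}

Let $\sA$ denote the sender's $n$ qubits and $\sB$ the receiver's $c$ qubits. Elements of $\cE^n$ act on $\sA$, and we omit identity factors on other systems.

\begin{definition}[\cite{LA18}]\label{def:code}
Let $1\le d\le n$. An $((n,M,d;c))$ EA code is an $M$-dimensional subspace $\cQ\subset\mathbb C^{2^n}\otimes\mathbb C^{2^c}$, with projector $P$, such that
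\begin{enumerate}
\item $\Tr_{\sA}\ket v\bra v=I/2^c$ for every unit vector $v\in\cQ$;
\item $P\alpha P$ is a scalar multiple of $P$ whenever $\wt(\alpha)<d$.
\end{enumerate}
\end{definition}

Take an orthonormal basis $v_1,\dots,v_M$ of $\cQ$ and an $M$-dimensional reference system $\sR$. Put
\[
\ket\Phi=M^{-1/2}\sum_i\ket{v_i}\ket i_{\sR},\qquad \sG=\sB\sR .
\]
We write $\rho_S$ for the marginal of $\Phi$ on a system $S$, and $H(S)$ for its von Neumann entropy in bits. Polarizing condition 1) gives $\Tr_{\sA}\ket{v_i}\bra{v_j}=\delta_{ij}I/2^c$. Together with condition 2), this yields
\begin{equation}\label{eq:marg}
\rho_{\sG}=\frac{I}{2^cM},\qquad
\rho_{S\sR}=\rho_S\otimes\frac IM\quad\text{for } S\subset\sA,\ |S|<d .
\end{equation}

The split enumerators of $\cQ$ are
\[
A_{i,j}=\frac1{M^2}\sum_\varepsilon\bigl(\Tr \varepsilon P\bigr)^2,\qquad
B_{i,j}=\frac1M\sum_\varepsilon\Tr(\varepsilon P\varepsilon P),
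\]
where $\varepsilon$ runs over the Pauli operators of weight $i$ on $\sA$ and weight $j$ on $\sB$. Let $K_i(u,n)$ be the coefficient of $z^i$ in $(1+3z)^{n-u}(1-z)^u$.

\begin{lemma}[Linear constraints~\cite{LA18,LTY}]\label{lem:LP}
The split enumerators of an $((n,M,d;c))$ EA code satisfy the following conditions.
\begin{enumerate}
\item $A_{0,0}=B_{0,0}=1$, $A_{0,j}=0$ for $j\ge1$, and $B_{i,j}\ge A_{i,j}\ge0$.
\item $A_{i,0}=B_{i,0}$ for $i<d$.
\item $B_{i,j}=\frac{M}{2^{n+c}}\sum_{u,v}K_i(u,n)K_j(v,c)A_{u,v}$.
\item $\sum_{u,v}(-1)^{u+v}K_i(u,n)K_j(v,c)A_{u,v}\ge0$.
\end{enumerate}
\end{lemma}

We also need the equality case of strong subadditivity.

\begin{lemma}[Hayden, Jozsa, Petz, and Winter~\cite{HJPW04}]\label{lem:HJPW}
Suppose that a state of finite-dimensional systems $\sG,T,J$ satisfies $H(\sG|T)=H(\sG|TJ)$. Then the space of $T$ has an orthogonal decomposition $\bigoplus_lL_l\otimes N_l$ such that
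\[
\rho_{\sG TJ}=\bigoplus_l w_l\,\rho_{\sG L_l}\otimes\rho_{N_lJ}
\]
for some probabilities $w_l$ and states $\rho_{\sG L_l}$ and $\rho_{N_lJ}$.
\end{lemma}

\section{On the structure of EA codes with large distance}\label{sec:structure}

We call unit vectors $u_x\in\mathbb C^{2^n}$ \emph{$d$-separated} if $\bra{u_x}\alpha\ket{u_y}=0$ whenever $x\ne y$ and $\wt(\alpha)<d$. For example, the words of a binary code of distance $d$ give $d$-separated computational basis states. The next lemma is Grassl's construction~\cite{Gra21} in this language.

\begin{lemma}\label{lem:teleport}
If there are $4^c$ $d$-separated vectors in $\mathbb C^{2^n}$, then there is an $((n,2^c,d;c))$ EA code.
\end{lemma}

\begin{proof}
Index the vectors by $\varepsilon\in\cE^c$, and encode $v\in\mathbb C^{2^c}$ as
$\ket{\bar v}=2^{-c}\sum_\varepsilon\ket{u_\varepsilon}\otimes\varepsilon\ket v$.
The $u_\varepsilon$ are orthonormal, so
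\[
\Tr_{\sA}\ket{\bar v}\bra{\bar w}=4^{-c}\sum_\varepsilon\varepsilon\ket v\bra w\varepsilon=\langle w|v\rangle\, I/2^c .
\]
Thus the encoding is an isometry and condition 1) holds. For $\wt(\alpha)<d$ we have
$\bra{\bar w}\alpha\ket{\bar v}=4^{-c}\sum_\varepsilon\bra{u_\varepsilon}\alpha\ket{u_\varepsilon}\langle w|v\rangle$, which is condition 2).
\end{proof}

We now prove a converse. The inequality $M\le2^c$ below is known~\cite{GHW22}; our concern is the case of equality. The idea, familiar from the no-broadcasting theorem~\cite{BCFJS96}, is that information available in two disjoint places is classical.

\begin{theorem}[Structure theorem]\label{thm:structure}
Let $\cQ$ be an $((n,M,d;c))$ EA code with $2d\ge n+3$. Then $M\le2^c$. If $M=2^c$, then
\[
\ket\Phi=\sum_{x=1}^K\sqrt{p_x}\,\ket{u_x}_{\sA}\ket{g_x}_{\sB\sR},
\]
where $K\ge M^2$, every $p_x$ is positive, the $u_x$ are $d$-separated, and the $g_x$ are maximally entangled.
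\end{theorem}

\begin{proof}
Put $t=n-d+1$. The hypothesis gives $t+1\le d-1$ and $2t<n$.

\emph{Step 1: entropies.}
Let $T\subset\sA$ have size $t$ or $t+1$. Both $T$ and $T^c=\sA\setminus T$ have size less than $d$. By (\ref{eq:marg}), purity of $\Phi$, and subadditivity,
\[
H(T)+\log_2M=H(T\sR)=H(T^c\sB)\le H(T^c)+c .
\]
The same inequality holds with $T$ and $T^c$ exchanged. Adding the two gives $M\le2^c$. Assume from now on that $M=2^c$. Then $H(T)=H(T^c)=H(T\sG)$, that is,
\begin{equation}\label{eq:cond}
H(\sG|T)=0\qquad\text{for }|T|\in\{t,t+1\}.
\end{equation}

\emph{Step 2: operators whose action does not depend on $T$.}
For an operator $X$ on $\sG$, define
\[
q_T(X)=\rho_T^{-1/2}\,\Tr_{\sG}(X\rho_{T\sG})\,\rho_T^{-1/2},
\]
with inverses taken on the support. The map $q_T$ is linear and positive, and $q_T(I)$ is the support projector of $\rho_T$.

Let $|T|=t$ and let $T'=TJ$, where $J$ is one further qubit of $\sA$. By (\ref{eq:cond}), Lemma~\ref{lem:HJPW} applies. Put
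$e_l(X)=\rho_{L_l}^{-1/2}\Tr_{\sG}(X\rho_{\sG L_l})\rho_{L_l}^{-1/2}$,
and let $\Pi_{N_l}$ and $\Pi_{N_lJ}$ be the support projectors of $\rho_{N_l}$ and $\rho_{N_lJ}$. Summing over those $l$ with $w_l>0$, we have
\[
q_T(X)=\bigoplus_le_l(X)\otimes\Pi_{N_l},\qquad
q_{T'}(X)=\bigoplus_le_l(X)\otimes\Pi_{N_lJ}.
\]
Since $\Pi_{N_lJ}\le\Pi_{N_l}\otimes I$, both operators preserve the support of $\rho_{T'}$, and they agree on it. Therefore
\begin{equation}\label{eq:words}
q_T(X_1)\cdots q_T(X_m)\ket\Phi=q_{T'}(X_1)\cdots q_{T'}(X_m)\ket\Phi
\end{equation}
for all $m$ and all $X_1,\dots,X_m$. One can pass between any two $t$-sets by alternately adding and removing a qubit. Hence (\ref{eq:words}) holds for all $t$-sets $T$ and $T'$.

\emph{Step 3: commutativity.}
Given a $t$-set $T$, choose a disjoint $t$-set $T'$. Operators on $T$ commute with operators on $T'$, so (\ref{eq:words}) gives
\[
q_T(X)q_T(Y)\ket\Phi=q_{T'}(Y)q_T(X)\ket\Phi=q_{T'}(Y)q_{T'}(X)\ket\Phi=q_T(Y)q_T(X)\ket\Phi .
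\]
An operator on the support of $\rho_T$ that annihilates $\Phi$ is zero. Thus the operators $q_T(X)$ commute. Diagonalizing them simultaneously, and using positivity of $q_T$, we obtain
\begin{equation}\label{eq:diag}
q_T(X)=\sum_x\Tr(X\eta_x)\,\Pi_x^T .
\end{equation}
Here the $\eta_x$ are distinct density matrices on $\sG$, and the $\Pi_x^T$ are mutually orthogonal projectors with sum $q_T(I)$. By allowing zero projectors, we may use the same finite list $\eta_1,\dots,\eta_K$ for all $t$-sets, with each $\eta_x$ occurring for at least one of them.

Choose a Hermitian $X_0$ for which the numbers $\Tr(X_0\eta_x)$ are distinct and nonzero. By interpolation, there is a polynomial $h_x$ such that $\Pi_x^T=h_x(q_T(X_0))$ for all $t$-sets $T$. It follows from (\ref{eq:words}) that
\[
\ket{\Phi_x}=\Pi_x^T\ket\Phi
\]
does not depend on $T$. Its squared norm $p_x$ is positive, and $\Phi=\sum_x\Phi_x$.

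\emph{Step 4: the components.}
Let $T$ and $T'$ be disjoint $t$-sets, and let $x\ne y$. The operator $\Pi_x^T\rho_T\Pi_y^T$ is the marginal on $T$ of
$\ket{\Phi_x}\bra{\Phi_y}=\Pi_x^{T'}\ket\Phi\bra\Phi\Pi_y^{T'}$, so it is zero. Hence every $\Pi_x^T$ commutes with $\rho_T$, and (\ref{eq:diag}) becomes
\begin{equation}\label{eq:cq}
\rho_{T\sG}=\sum_x\Pi_x^T\rho_T\otimes\eta_x .
\end{equation}
Consequently $H(\sG|T)=\sum_xp_xH(\eta_x)$. By (\ref{eq:cond}), each $\eta_x$ is a pure state $\ket{g_x}\bra{g_x}$. The marginal of $\Phi_x$ on $\sG$ is $p_x\eta_x$, so $\ket{\Phi_x}=\sqrt{p_x}\ket{u_x}\ket{g_x}$ for a unit vector $u_x$. This vector satisfies $\Pi_x^Tu_x=u_x$ for every $t$-set $T$.

If $\wt(\alpha)<d$, some $t$-set $T$ avoids the support of $\alpha$. Then
$\bra{u_x}\alpha\ket{u_y}=\bra{u_x}\alpha\Pi_x^T\Pi_y^T\ket{u_y}=0$ for $x\ne y$.
Tracing out $\sB$ in (\ref{eq:cq}) and comparing with (\ref{eq:marg}) shows that $\Tr_{\sB}\eta_x=I/M$. Finally, $\sum_xp_x\eta_x=\rho_{\sG}$ has rank $M^2$, so $K\ge M^2$.
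\end{proof}

Thus, for $2d\ge n+3$, an $((n,2^c,d;c))$ code exists if and only if $\mathbb C^{2^n}$ contains $4^c$ $d$-separated vectors.

\section{Semidefinite constraints for general EA codes}\label{sec:SDP}

The following objects replace the sets of Pauli operators used in~\cite{LTY}.

\begin{definition}
A \emph{$d$-separated system of type $(C;r_1,\dots,r_m)$} consists of mutually orthogonal projectors $\Pi_1,\dots,\Pi_m$ on $\mathbb C^{2^n}\otimes\mathbb C^C$ such that $\Tr_{\sA}\Pi_a=(r_a/C)I$, and $\Pi_a\alpha\Pi_b=0$ whenever $a\ne b$ and $\wt(\alpha)<d$. We also put $\Pi_0=I-\sum_{a\ge1}\Pi_a$ and $r_0=2^nC-\sum_{a\ge1}r_a$.
\end{definition}

For $0\le a,b,e\le m$ and $\alpha,\beta,\gamma\in\cE^n$, write $\Pi_a^\alpha=\alpha\Pi_a\alpha$ and define
\[
F_{abe}(\alpha,\beta,\gamma)=\Tr\bigl(\Pi_a^\alpha\Pi_b^\beta\Pi_e^\gamma\bigr),\qquad
f_{ab}(\alpha,\beta)=F_{abb}(\alpha,\beta,\beta).
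\]

\begin{theorem}[Semidefinite constraints]\label{thm:constraints}
The variables of a $d$-separated system satisfy the following conditions.
\begin{enumerate}
\item For each $a$, the matrix with entry $F_{abe}(I,\beta,\gamma)$ in row $(b,\beta)$ and column $(e,\gamma)$ is positive semidefinite.
\item $F$ is unchanged when $\alpha,\beta,\gamma$ are multiplied by a common Pauli operator, and when the pairs $(a,\alpha),(b,\beta),(e,\gamma)$ are permuted cyclically. It is conjugated when two of these pairs are exchanged.
\item $f_{ab}(\alpha,\beta)\ge0$, $f_{aa}(\alpha,\alpha)=r_a$, and $F_{abe}(\alpha,\beta,\beta)=0$ for $b\ne e$.
\item $\sum_eF_{abe}(\alpha,\beta,\gamma)=f_{ab}(\alpha,\beta)$ and $\sum_\gamma F_{abe}(\alpha,\beta,\gamma)=(2^nr_e/C)f_{ab}(\alpha,\beta)$.
\item $F_{abe}(\alpha,\beta,\gamma)=0$ if $a$ and $b$ are distinct and nonzero and $\wt(\alpha\beta)<d$.
\item If $r_a=1$, then $F_{aaa}(I,\beta,\gamma)$ is real when $\beta$ and $\gamma$ commute, and purely imaginary otherwise.
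\end{enumerate}
\end{theorem}

\begin{proof}
The quadratic form in 1), evaluated at a vector $z$, is $\Tr(\Pi_aY^\dagger Y)\ge0$ with $Y=\sum_{e,\gamma}z_{e,\gamma}\Pi_e^\gamma$. Condition 2) follows from cyclicity of the trace and from taking adjoints. Condition 3) holds because the $\Pi_a$ are mutually orthogonal projectors of ranks $r_a$. For 4), use $\sum_e\Pi_e^\gamma=I$ and $\sum_\gamma\Pi_e^\gamma=2^nI\otimes\Tr_{\sA}\Pi_e$. In 5), the product $\Pi_a^\alpha\Pi_b^\beta=\alpha(\Pi_a\alpha\beta\Pi_b)\beta$ is zero. Finally, if $\Pi_a=\ket v\bra v$, the quantity in 6) is $\bra v\beta\ket v\bra v\beta\gamma\ket v\bra v\gamma\ket v$, and $\beta\gamma$ is Hermitian or anti-Hermitian in the two cases.
\end{proof}

For one projector of rank one, the products in 6) are the moments used in~\cite{MNH24}, where the anticommutation constraint also appears.

All six conditions are invariant under $\cG$, so a solution can be averaged over $\cG$. The matrices in 1) then consist of $(m+1)^2$ blocks from $\mathcal A_{n,4}$, and the block diagonalization of~\cite{GST06} applies to each block. For fixed $m$, this leaves $O(n^4)$ variables and matrices of order $O(n)$.

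\begin{lemma}\label{lem:systems}
An $((n,M,d;c))$ EA code with $M\ge2$ gives the following $d$-separated systems.
\begin{enumerate}
\item A system of type $(2^c;1,M-1)$ with
\begin{equation}\label{eq:link1}
MB_{i,0}=\sum_{\wt(\beta)=i}\ \sum_{a,b\in\{1,2\}}f_{ab}(I,\beta).
\end{equation}
\item A system of type $(2^cM;1,M^2-1)$ with
\begin{equation}\label{eq:link2}
A_{i,0}=\sum_{\wt(\beta)=i}f_{11}(I,\beta),\qquad
r_aB_{i,0}=\sum_{\wt(\beta)=i}\ \sum_{b\in\{1,2\}}f_{ab}(I,\beta)\quad(a=1,2).
\end{equation}
\item If $M=2^c$ and $2d\ge n+3$, a system of type $(1;1,1,1,M^2-3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1), take $\Pi_1=\ket{v_1}\bra{v_1}$ and $\Pi_2=P-\Pi_1$. For 2), take $\Pi_1=\ket\Phi\bra\Phi$ and $\Pi_2=P\otimes I_{\sR}-\Pi_1$. The partial traces follow from Definition~\ref{def:code} and (\ref{eq:marg}). In both cases, $P\alpha P=\lambda P$ implies $\Pi_1\alpha\Pi_2=\lambda\Pi_1\Pi_2=0$. Equation (\ref{eq:link1}) is the definition of $B_{i,0}$. In case 2) we have $\Tr_{\sR}\Pi_a=r_aP/M$ for $a=1,2$, which gives (\ref{eq:link2}).

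For 3), use the vectors of Theorem~\ref{thm:structure}. Take the projectors onto $u_1$, $u_2$, $u_3$, and the span of $u_4,\dots,u_{M^2}$.
\end{proof}

\begin{remark}\label{rem:CWS}
Let $\cQ$ be an EA-CWS code with stabilizer state $v_1$, isotropic subgroup $S_I$, and word operators $W$. The vectors $\alpha v_1$, one for each coset of $S_I$, form an orthonormal basis. The projectors of the first system are diagonal in this basis. They correspond to $V_1=S_I$, $V_2=WS_I\setminus S_I$, and $V_0=\cE^n\setminus WS_I$, and
\[
F_{abe}(\alpha,\beta,\gamma)=|\alpha V_a\cap\beta V_b\cap\gamma V_e|\,/\,|S_I| .
\]
Up to positive factors and averaging over $\cG$, the eight matrices of~\cite{LTY} have entries $|U\cap\beta U'\cap\gamma U'|$. Here $U'$ is $S_I$ or $WS_I$, and $U$ is one of these two sets or its complement. They are sums of compressions of the matrices in Theorem~\ref{thm:constraints}, so all eight matrix inequalities extend to arbitrary EA codes. The entrywise inequalities on triples rely on the counting formula, and we do not assert them for general codes.
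\end{remark}

The third system has no auxiliary space, and this leads to further linear relations. Assign to a pair $(\beta,\gamma)$ of one-qubit Pauli matrices the class
\[
0\ \text{ if }\beta=\gamma=I,\qquad
1\ \text{ if }\beta=I\ne\gamma,\qquad
2\ \text{ if }\beta=\gamma\ne I,\qquad
3\ \text{ if }\gamma=I\ne\beta,
\]
and the class $4$ otherwise. For $\beta,\gamma\in\cE^n$, let $n_k(\beta,\gamma)$ count the coordinates of class $k$. The \emph{three-point enumerator} is
\[
\Gamma(x_0,\dots,x_4)=\sum_{\beta,\gamma\in\cE^n}F_{123}(I,\beta,\gamma)\prod_{k=0}^4x_k^{\,n_k(\beta,\gamma)} .
\]
It is unchanged by averaging over $\cG$. Let $\Lambda(y_1,y_2,y_3,y_+,y_-)$ be obtained from $\Gamma$ by the invertible substitution
\begin{equation}\label{eq:subst}
x_0=y_++\frac{y_1+y_2+y_3}2+\frac{y_-}4,\qquad
x_k=\frac{y_k}2+\frac{y_-}4\quad(k=1,2,3),\qquad
x_4=-\frac{y_-}4 .
\end{equation}
The next proof expresses $\Gamma$ through permutations of three copies. This description of local invariants, and the relation among these permutations for qubits, were brought into quantum coding by Rains~\cite{R00}.

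\begin{lemma}[Three-point MacWilliams identity]\label{lem:MW}
If $C=1$ and $r_1=r_2=r_3=1$, then for all real arguments
\begin{equation}\label{eq:MW}
\Lambda(y_1,y_2,y_3,y_-,y_+)=\overline{\Lambda(y_1,y_2,y_3,y_+,y_-)},\qquad
\Gamma(1,1,1,1,1)=4^n .
\end{equation}
\end{lemma}

\begin{proof}
Write $\Pi_a=\ket{u_a}\bra{u_a}$ for $a=1,2,3$. With $\beta\gamma$ denoting the matrix product,
\[
F_{123}(I,\beta,\gamma)=\bra{u_1}\beta\ket{u_2}\bra{u_2}\beta\gamma\ket{u_3}\bra{u_3}\gamma\ket{u_1}.
\]
On three qubits, let $O_k$ be the sum of $\beta\otimes\beta\gamma\otimes\gamma$ over the pairs of class $k$. Let $\zeta$ be the cyclic shift $\ket{u,v,w}\mapsto\ket{v,w,u}$. Put $\Psi=u_1\otimes u_2\otimes u_3$, and group together the three copies of each coordinate. Then
\begin{equation}\label{eq:Gamma}
\Gamma(x)=\bra\Psi\Bigl(\sum_{k=0}^4x_kO_k\zeta\Bigr)^{\otimes n}\ket\Psi .
\end{equation}

Let $\tau_k$ be the transposition that fixes the $k$th copy. The swap of two qubits is $\frac12\sum_\beta\beta\otimes\beta$. Hence $O_0=I$, $O_k=2\tau_k-I$ for $k=1,2,3$, and
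\[
O_0+O_1+O_2+O_3+O_4=4\tau_3\tau_1=4\zeta^{-1}.
\]
This proves the second equation in (\ref{eq:MW}). The operator $O_4$ is anti-Hermitian, and the other $O_k$ are Hermitian. Separating these two parts gives
\[
O_4=2(\zeta^{-1}-\zeta),\qquad I=\tau_1+\tau_2+\tau_3-\zeta-\zeta^{-1}.
\]
The operators $\tau_k\zeta$ are again the three transpositions, and $\zeta^2=\zeta^{-1}$. Therefore
\begin{align*}
\sum_{k=0}^4x_kO_k\zeta
&=\sum_{k=1}^32(x_k+x_4)\,\tau_k\zeta+(x_0-x_1-x_2-x_3-2x_4)\,\zeta-4x_4\,\zeta^{-1}\\
&=\sum_{k=1}^3y_k\,\tau_k\zeta+y_+\zeta+y_-\zeta^{-1}.
\end{align*}
For real arguments, taking the adjoint of this operator exchanges $y_+$ and $y_-$. The first equation in (\ref{eq:MW}) now follows from (\ref{eq:Gamma}).
\end{proof}

\begin{lemma}\label{lem:23}
If any variables $F$ satisfy (\ref{eq:MW}) and conditions 2) and 5) of Theorem~\ref{thm:constraints}, then $3d\le2n$.
\end{lemma}

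\begin{proof}
By 2) and 5), $F_{123}(I,\beta,\gamma)$ vanishes unless $\beta$, $\beta\gamma$, and $\gamma$ all have weight at least $d$. These three weights are $n-n_0-n_k$ for $k=1,2,3$, respectively. So $\Gamma$ has joint degree at most $n-d$ in $(x_0,x_k)$ for each such $k$.

In (\ref{eq:subst}), the variables $y_k$ and $y_+$ occur only in $x_0$ and $x_k$. Hence $\Lambda$ has joint degree at most $n-d$ in $(y_k,y_+)$. By the symmetry in (\ref{eq:MW}), the same is true for $(y_k,y_-)$.

The polynomial $\Lambda$ is homogeneous of degree $n$, and it is nonzero because $\Gamma(1,1,1,1,1)\ne0$. The exponents $m_1,m_2,m_3,m_+,m_-$ of any of its monomials thus satisfy
\[
n=(m_1+m_+)+(m_2+m_-)+m_3\le3(n-d).\qedhere
\]
\end{proof}

\section{Linear and semidefinite programming bounds}\label{sec:app}

We can now collect the constraints into one program.

\begin{theorem}[SDP for general EA codes]\label{thm:main}
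Let $M\ge2$. If an $((n,M,d;c))$ EA code exists, then the following semidefinite program is feasible.
\begin{enumerate}
\item The variables $A_{i,j}$ and $B_{i,j}$ satisfy the conditions of Lemma~\ref{lem:LP}.
\item Two families of variables satisfy the conditions of Theorem~\ref{thm:constraints} for the types $(2^c;1,M-1)$ and $(2^cM;1,M^2-1)$, together with (\ref{eq:link1}) and (\ref{eq:link2}), respectively.
\item If $2d\ge n+3$, then $M\le2^c$. If moreover $M=2^c$, a third family satisfies the conditions of Theorem~\ref{thm:constraints} for the type $(1;1,1,1,M^2-3)$, together with (\ref{eq:MW}).
\end{enumerate}
For $c=1$ and $2d\ge n+3$, the converse also holds, and the program is feasible exactly when $M=2$ and $3d\le2n$.
\end{theorem}

\begin{proof}
Feasibility follows from Theorems~\ref{thm:structure} and~\ref{thm:constraints} and Lemmas~\ref{lem:LP}, \ref{lem:systems}, and~\ref{lem:MW}.

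Let $c=1$ and $2d\ge n+3$. If the program is feasible, then $M=2$ by 3), and $3d\le2n$ by Lemma~\ref{lem:23}. Conversely, suppose that $3d\le 2n$. Form a binary $2\times n$ matrix in which the three nonzero columns occur as equally often as possible. It generates a code with four words and distance $n-\lceil n/3\rceil=\lfloor2n/3\rfloor\ge d$. Lemma~\ref{lem:teleport} turns this into an $((n,2,d;1))$ code.
\end{proof}

\begin{corollary}\label{cor:main}
Let $n\ge5$. Every $((n,2^c,d;c))$ EA code with $c\ge1$ satisfies $d\le2n/3$. The largest distance of an EA code of length $n$ with $c=1$ and $M\ge2$ is exactly $\lfloor2n/3\rfloor$.
\end{corollary}

\begin{proof}
It suffices to exclude $d=\lfloor2n/3\rfloor+1$. This value satisfies $2d\ge n+3$: one checks $n=5,6$ directly, and $2d\ge(4n+2)/3\ge n+3$ for $n\ge7$. Theorem~\ref{thm:main} and Lemma~\ref{lem:23} then give $3d\le 2n$, a contradiction. A code with $c=1$ and $M\ge2$ contains a two-dimensional subcode, so it obeys the same bound. The construction in the preceding proof attains it.
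\end{proof}

The restriction on $n$ is needed. Giving one qubit of the five-qubit code to the receiver yields a $((4,2,3;1))$ code. This example also shows that $n+3$ cannot be replaced by $n+2$ in Theorem~\ref{thm:structure}. Table~\ref{tab} compares the corollary with earlier bounds at the lengths $5\le n\le10$ tabulated in~\cite{LTY}.

\begin{table}[htbp]
\centering
\caption{Upper bounds on $d$ for $M=2$ and $c=1$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$n$ & 5 & 6 & 7 & 8 & 9 & 10\\ \hline
EA-CWS codes, \cite[Table II]{LTY} & 5 & 6 & 7 & 8 & 9 & 10\\ \hline
EA stabilizer codes, $3d\le2n+2$ \cite{BWK26} & 4 & 4 & 5 & 6 & 6 & 7\\ \hline
All EA codes, Corollary~\ref{cor:main} (attained) & 3 & 4 & 4 & 5 & 6 & 6\\ \hline
\end{tabular}
\end{table}

We finally show that the linear constraints miss the true distance by a term linear in $n$.

\begin{theorem}[Gap between LP and SDP]\label{thm:gap}
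For all sufficiently large $L$, the constraints of Lemma~\ref{lem:LP} are feasible with $n=7L$, $d=5L$, $M=2$, and $c=1$.
\end{theorem}

\begin{proof}
For a homogeneous polynomial $h(x,y)$, let $h_i$ be the coefficient of the term of degree $i$ in $y$, and put
\[
\hat h(x,y)=h\Bigl(\frac{x+3y}2,\frac{x-y}2\Bigr),\qquad
\tilde h(x,y)=h\Bigl(\frac{x+3y}2,\frac{y-x}2\Bigr).
\]
The first transform is an involution. Applying the second to $\hat h$ gives $\tilde h(-x,y)$. Define
\[
g=\tfrac1{11}(x-y)^5(11x^2+34xy+39y^2).
\]
Substitution gives
\[
\hat g=\tfrac{32}{11}\,y^5(21x^2+14xy+9y^2),\qquad
\tilde g=\tfrac4{11}(x+y)^5(x^2-5xy+15y^2).
\]
The coefficients of $\tilde g$ are $\frac4{11}(1,0,0,35,105,126,70,15)$. Now set
\[
b=g^L,\qquad
a=\frac9{11}(x+y)^n+\frac2{11}\cdot\frac{2^nx^n+(x+3y)^n}{2^n+1}.
\]
Then $a_0=b_0=1$, $\hat a=a$, and $\hat b_i=0$ for $i<5L$. The polynomials $\hat b$, $\tilde b$, and
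\[
\tilde a=\frac9{11}(2y)^n+\frac2{11}\cdot\frac{(3y+x)^n+(3y-x)^n}{2^n+1}
\]
have nonnegative coefficients. We take
\[
A_{i,0}=\frac{a_i+3b_i}4,\quad
A_{i,1}=\frac{3\hat b_i}4,\quad
B_{i,0}=\frac{a_i+3b_i+3\hat b_i}4,\quad
B_{i,1}=\frac{3(a_i-b_i)+9\hat b_i}4 .
\]

Condition 2) of Lemma~\ref{lem:LP} is immediate. Write $\mathbf A_j=\sum_iA_{i,j}x^{n-i}y^i$, and define $\mathbf B_j$ likewise. Condition 3) reads $\mathbf B_0=\hat{\mathbf A}_0+\hat{\mathbf A}_1$ and $\mathbf B_1=3\hat{\mathbf A}_0-\hat{\mathbf A}_1$, and both equations hold. Condition 4) requires nonnegative coefficients in $\tilde{\mathbf A}_0-\tilde{\mathbf A}_1$ and $3\tilde{\mathbf A}_0+\tilde{\mathbf A}_1$. These coefficients are
\[
\tfrac14\bigl(\tilde a_i+3(1-(-1)^{n-i})\tilde b_i\bigr)\ge0,\qquad
\tfrac34\bigl(\tilde a_i+(3+(-1)^{n-i})\tilde b_i\bigr)\ge0 .
\]
For condition 1), it remains to prove that
\begin{equation}\label{eq:dom}
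3|b_i|\le a_i=\binom ni\Bigl(\frac9{11}+\frac2{11}\cdot\frac{3^i}{2^n+1}\Bigr)\qquad(1\le i\le n).
\end{equation}

The numbers $11g_j/\binom7j$ are $11,-3,-1,1,3,-11,23,-39$. Hence
\[
\varphi(p):=\sum_j|g_j|\,p^j(1-p)^{7-j}
=1-\frac{14p}{11}\bigl(4-6p-\kappa(p)\bigr),\qquad
\kappa(p)=p(1-p)^4(3+2p).
\]
We have $\kappa\le1/3$ on $[0,1/2]$. On $[1/2,1]$, the function $\kappa$ decreases from $1/8$. It follows that
\begin{equation}\label{eq:phi1}
\varphi(p)\le1-p/25\qquad(0\le p\le0.64).
\end{equation}
On $[0.64,1]$, the function $\varphi$ is at most the quadratic $1+\frac{14p}{11}(6p-\frac{31}8)$. At $p=0.64$ this quadratic has value less than $1$ and derivative less than $5$, and its second derivative is less than $16$. On the same interval, $3^{7p}/2^7$ and its first two derivatives exceed $1$, $7$, and $49$, respectively. So there is a constant $\lambda<1$ with
\begin{equation}\label{eq:phi2}
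\varphi(p)\le\lambda\,3^{7p}/2^7\qquad(0.64\le p\le1).
\end{equation}

Put $p=i/n$. Expanding $g^L$ shows that $|b_i|p^i(1-p)^{n-i}\le\varphi(p)^L$. We also have the standard estimate $\binom nip^i(1-p)^{n-i}\ge(8i)^{-1/2}$ \cite[Ch.~10, Lemma~7]{MS77}, which is trivial for $i=n$. Therefore
\[
|b_i|\Big/\binom ni\le\sqrt{8i}\;\varphi(i/n)^L .
\]
For $i\ge0.64n$, (\ref{eq:phi2}) bounds the right side by $\sqrt{8n}\,\lambda^L3^i/2^n$. This gives (\ref{eq:dom}) for large $L$. For $i\le0.64n$, (\ref{eq:phi1}) bounds it by $\sqrt{8i}\,e^{-i/175}$, which is at most $3/11$ once $i$ exceeds an absolute constant $i_0$.

For each fixed $i$ we have $b_i=\binom Li(-21/11)^i+O(L^{i-1})$, so $|b_i|/\binom ni\to(3/11)^i$. This proves (\ref{eq:dom}) for $2\le i\le i_0$ and large $L$. Finally, $|b_1|=3n/11$, which proves it for $i=1$.
\end{proof}

\section{Conclusions}\label{sec:con}

The matrix inequalities of Lai, Tseng, and Yu hold for all EA qubit codes once triple counts are replaced by traces of projectors. For $M=2^c$ and $2d\ge n+3$, the teleportation structure adds a three-point MacWilliams identity. The resulting program determines the optimal distance with one ebit at every length $n\ge5$. The optimal relative distance tends to $2/3$, while the linear program remains feasible at $5/7$.

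We have not solved the program numerically, and we claim no new values for $M<2^c$. Two questions remain. For $M=2^c$ with $c\ge2$, we do not expect $2n/3$ to be asymptotically tight. By Theorem~\ref{thm:structure}, the issue is how many $d$-separated vectors exist, and in particular whether they obey the binary Plotkin bound. For $M=2$ and $c\ge2$, our structure theorem does not apply, and our results do not decide whether the stabilizer bound $3d\le2n+c+1$ holds for all codes.

\end{document}
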